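\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Long memory and limit cycles in symmetric rock-scissors-paper: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Players who rely on memory respond to a population which has since changed. For agents who recall $m$ interactions and update at rate $\epsilon$, Burridge found that the delay equations of the symmetric rock-scissors-paper game have a Hopf bifurcation at $\epsilon \sim 32\pi/(27m^2)$, with period $T \sim \frac34\sqrt{3\pi m^3}$, as $m\to\infty$. We give a short proof of the bifurcation for large $m$, using one complex coordinate, a counting argument and a contraction. The two formulae hold for Burridge's simplified linear equations, and for the full delay equations when $m\equiv 2 \pmod 3$. For the other two residues, with ties treated symmetrically, the exponents are the same but the constants require a correction, which we determine. We also prove that the limit cycle is stable just beyond the threshold.
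\end{abstract}

\maketitle

\section{Introduction}

``It's a poor sort of memory that only works backwards'' \cite{Car71}, but players of a repeated game have no other. In ``fictitious play'' \cite{Bro51} they reply to the whole history of the game, and in ``sampling best response'' models \cite{Osb03,Oya15} they reply to a finite sample of current behaviour. A finite memory combines the noise of a sample with the lag of a history, and this lag can make a population oscillate, as has been found in a resource sharing game \cite{Bur15a} and in the hawk-dove game \cite{Bur17}. In rock-scissors-paper, mutations can create limit cycles in the replicator equations \cite{Mob10,Tou15}, and Burridge \cite{Bur15} discovered that memory creates them too. He located the Hopf bifurcation of the symmetric game by replacing the sample distribution with a bivariate normal density, expanding it and integrating over sectors, replacing the memory kernel with a step function, guessing the phase relation between strategies, and approximating the lowest root of a pair of transcendental equations. The stability of the cycle was observed numerically. We know of no other derivation.

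In this paper we work directly with the delay equations of Ref.~\cite{Bur15}, for the symmetric game and long memory. When the three moves are labelled by the cube roots of unity, the linear response of the agents is a single complex number. Its imaginary part is a Gaussian mean, and its real part is found by counting round a triangle. The characteristic equation is then a contraction, and one derivative gives the threshold, the period and the direction of crossing. This replaces the original derivation, and a further calculation shows that the new cycle is stable. The count also reveals that the constants in Ref.~\cite{Bur15} are correct for the full equations only when $m\equiv2 \pmod 3$, so we prove the result in a corrected form which covers all three residues.

Our tools are standard. The complex coordinate is a version of the equilateral coordinates used in Refs.~\cite{Tou15,Bur15}. Differentiating a probability by singling out one observation is the idea behind Russo's formula \cite{Rus81}. We also use the ``linear chain trick'' \cite{Mac78}, the principle that a small delay leaves one dominant root \cite{Dri73}, and the method of harmonic balance \cite{All77}. The only substantial results we quote are the central limit theorem and Hopf's theorem for ordinary differential equations.

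\section{Model Definition}

A win pays $1$, a loss $-1$ and a draw $0$. Agents interact at unit rate and remember the last $m$ moves played against them. If these comprise $R$ rocks, $S$ scissors and $P$ papers, then the three replies score $S-P$, $P-R$ and $R-S$. Rock is therefore the unique best reply when
\begin{equation}
\label{dom}
S > m/3 > P,
\end{equation}
and the conditions for the other moves follow cyclically. Ties require $m$ to be a multiple of three. We break them uniformly at random, which preserves the symmetry of the game. In Sec.~\ref{compare} we show that skipping the update at a tie, as the simulated agents of Ref.~\cite{Bur15} do, leads to the same result.

After each interaction an agent shifts its mixed strategy a fraction $\epsilon$ of the way toward its best reply. Let $r$, $s$ and $p=1-r-s$ be the weights of the moves in the population, and let $p_R(r,s)$ and $p_S(r,s)$ be the probabilities that rock and scissors are chosen in reply to $m$ independent draws from these weights. We take as our starting point the large population equations of Ref.~\cite{Bur15},
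\begin{equation}
\label{delay}
\begin{aligned}
\dot r &= \epsilon\,[p_R(g*r,g*s)-r],\\
\dot s &= \epsilon\,[p_S(g*r,g*s)-s].
\end{aligned}
\end{equation}
Here $(g*r)(t)=\int_0^\infty g(u)r(t-u)\,du$, and the age of a random item in memory has density
\begin{equation}
g=\frac1m\sum_{j=1}^m\gamma_j,\qquad \gamma_j(u)=\frac{u^{j-1}e^{-u}}{(j-1)!}.
\end{equation}

\section{Theory}

Let $\nu=0,1,2$ according as $m\equiv 2,0,1 \pmod 3$, and define
\begin{equation}
\kappa := 1+\frac{3\sqrt3}{8\pi}\,\nu .
\end{equation}
We will establish the following.

\medskip
\noindent\textbf{Theorem.} \emph{Fix any $K\ge6$. For all sufficiently large $m$ there is a critical rate $\epsilon_c<K/m^2$ such that the fixed point $(\frac13,\frac13)$ of (\ref{delay}) is asymptotically stable for $0<\epsilon<\epsilon_c$ and unstable for $\epsilon_c<\epsilon\le K/m^2$. A Hopf bifurcation at $\epsilon_c$ creates a stable limit cycle for $\epsilon$ slightly above $\epsilon_c$. As $m\to\infty$, the critical rate and the period at onset satisfy}
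\begin{equation}
\label{main}
\epsilon_c\sim\frac{32\pi\kappa}{27m^2},\qquad T\sim\frac{3}{4\kappa}\sqrt{3\pi m^3}.
\end{equation}

\subsection{Individual estimates of the best reply}

We label rock, paper and scissors by $1$, $\omega$ and $\omega^2$, where $\omega=e^{2\pi i/3}$, and describe the population by its mean move $z=r+\omega p+\omega^2s$. The fixed point is $z=0$, and the move $\xi$ has probability $(1+z\bar\xi+\bar z\xi)/3$, where bars denote complex conjugates. The payoff of $\eta$ against $\xi$ is $(2/\sqrt3)\im(\eta\bar\xi)$. If a sample $\xi_1,\dots,\xi_m$ has sum $Z$, its best reply $\beta$ therefore satisfies
\begin{equation}
\im(\beta\bar Z)=h(Z):=\max_{\eta^3=1}\im(\eta\bar Z).
\end{equation}
Writing $\EE_z$ for expectation over samples from $z$, the mean best reply is the polynomial
\begin{equation}
\label{F}
F(z):=\EE_z[\beta]=\EE_0\Big[\beta\prod_{j=1}^m(1+z\bar\xi_j+\bar z\xi_j)\Big].
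\end{equation}
Cyclic symmetry gives $F(\omega z)=\omega F(z)$, so that
\begin{equation}
\label{taylor}
F(z)=\mu z+a\bar z^2+bz^2\bar z+\OO(|z|^4),
\end{equation}
and from (\ref{F}) we read off
\begin{equation}
\mu=\EE_0[\beta\bar Z]=:-\delta+iM.
\end{equation}

The imaginary part is $M=\EE_0[h(Z)]$. Since $\EE_0[\xi]=\EE_0[\xi^2]=0$, the central limit theorem shows that $Z/\sqrt m$ converges in law to a rotationally symmetric Gaussian $G$ with $\EE|G|^2=1$. Each moment of $Z/\sqrt m$ is bounded, so expectations of continuous functions of polynomial growth converge as well. Now $h(G)=|G|\cos\theta$, with $\theta$ uniform on $[-\frac\pi3,\frac\pi3]$ and independent of $|G|$. Hence
\begin{equation}
\label{M}
\frac{M}{\sqrt m}\to\EE|G|\;\EE[\cos\theta]
=\frac{\sqrt\pi}{2}\cdot\frac{3\sqrt3}{2\pi}=\frac34\sqrt{\frac3\pi}.
\end{equation}

The real part can be found exactly. Differentiating (\ref{F}) with $\bar z$ held fixed gives $\partial_zF=m\,\EE[\beta\bar\xi_m]$, where $\xi_m$ is uniform and the other moves are drawn from $z$. Let $N$ be the triple of counts of these other $m-1$ moves. Since $\re(\beta\bar\xi_m)$ is $1$ if $\beta=\xi_m$ and $-\frac12$ otherwise,
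\begin{equation}
\label{div}
\re\partial_zF=\frac m2\,\EE_z[d(N)],
\end{equation}
where
\begin{equation}
d(N):=-1+\sum_{\xi^3=1}\PP(\beta=\xi\mid N,\ \xi_m=\xi).
\end{equation}
Call a count \emph{high} if it exceeds $m/3$ and \emph{low} if it is less than $m/3$, and put $k=\lfloor m/3\rfloor$. Suppose first that $3\nmid m$. The condition (\ref{dom}) for rock does not involve $R$, so adding a rock to $N$ has no effect on it, and likewise for the other moves. Thus $1+d(N)$ is the number of steps from high to low as we go round the three counts of $N$ in the order $R,S,P,R$. This number is one unless all three are high or all three are low. The counts sum to $m-1$, so they cannot all be high, and they are all low only when $m=3k+1$ and $N=(k,k,k)$. In that case $d=-1$, and otherwise $d=0$.

If $m=3k$, we declare each count equal to $k$ to be high or low by tossing a fair coin. This reproduces the tie rule at every sample except $(k,k,k)$, where it gives each reply probability $\frac14$ in place of $\frac13$. The same argument shows that $d=0$ unless $N$ is one of the three permutations of $(k-1,k,k)$. These are all low with probability $\frac14$, and are one move short of the exceptional sample, so they have $d=-\frac14+(\frac13-\frac14)=-\frac16$.

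At $z=0$, each triple with $d\ne0$ has probability $(3k)!/(k!^3\,27^k)\sim\sqrt3/(2\pi k)$, by Stirling's formula. Equation (\ref{div}) then gives, for all three residues,
\begin{equation}
\label{delta}
\delta=\frac{\nu m}{4}\,\frac{(3k)!}{k!^3\,27^k}=\kappa-1+o(1).
\end{equation}

\subsection{Delay equation}

In the complex coordinate, equations (\ref{delay}) become
\begin{equation}
\label{zdelay}
\dot z=\epsilon\,[F(w)-z],\qquad w=g*z.
\end{equation}
Setting $z_0=z$ and $z_j=\gamma_j*z$, we have $w=\frac1m\sum_{j=1}^mz_j$ and
\begin{equation}
\dot z_j=z_{j-1}-z_j,\qquad 1\le j\le m,
\end{equation}
so (\ref{zdelay}) reduces to a polynomial ordinary differential equation on $\mathbb C^{m+1}$. A small history supplies small initial values $z_j$. Conversely, any solution which is bounded as $t\to-\infty$, such as a periodic orbit or an orbit on the unstable manifold of the origin, satisfies $z_j=\gamma_j*z_0$. We may therefore study stability and limit cycles in this finite system.

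Its linearization is complex linear, with characteristic polynomial $(1+\lambda)^m[\lambda+\epsilon-\epsilon\mu\hat g(\lambda)]$, where
\begin{equation}
\hat g(\lambda)=\frac1m\sum_{j=1}^m(1+\lambda)^{-j}.
\end{equation}
The eigenvalues of the real system are the roots of this polynomial and their conjugates. On the half plane $\re\lambda\ge-1/m$, the powers $(1+\lambda)^{-j}$ with $1\le j\le m+2$ are uniformly bounded, so there we have
\begin{equation}
\label{kernel}
\begin{gathered}
\hat g=\OO(1),\quad \hat g'=\OO(m),\quad \hat g''=\OO(m^2),\\
\hat g(0)=1,\quad \hat g'(0)=-\tfrac12m+\OO(1).
\end{gathered}
\end{equation}

\subsection{Linear stability analysis}
\label{linear}

With $\lambda=\epsilon\zeta$ the characteristic equation reads
\begin{equation}
\label{char}
\zeta=\Psi(\zeta):=\mu\hat g(\epsilon\zeta)-1.
\end{equation}
Let $0\le\epsilon\le K/m^2$. On the half plane $\re\zeta\ge-m/K$, equations (\ref{M}), (\ref{delta}) and (\ref{kernel}) give $\Psi=\OO(m^{1/2})$ and $\Psi'=\OO(m^{-1/2})$, uniformly in $\epsilon$. For large $m$, then, $\Psi$ is a contraction of this half plane into itself, and (\ref{char}) has exactly one root $\zeta(\epsilon)$ there. This root is simple, and hence smooth in $\epsilon$. Every other root has negative real part.

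Since $\zeta(\epsilon)=\OO(m^{1/2})$ we have $m\epsilon\zeta=\OO(m^{-1/2})$. By (\ref{kernel}), $\hat g(\epsilon\zeta)$ and $\hat g'(\epsilon\zeta)$ are then equal to $1$ and $-m/2$, up to relative errors $\OO(m^{-1/2})$. It follows from (\ref{char}) that $\zeta=iM+\OO(1)$, and that
\begin{equation}
\label{speed}
\frac{d\zeta}{d\epsilon}=\frac{\mu\zeta\,\hat g'(\epsilon\zeta)}{1-\Psi'(\zeta)}
=\frac{mM^2}{2}\left[1+\OO(m^{-1/2})\right].
\end{equation}
Thus $\re\zeta$ has positive derivative throughout the interval. Integrating from $\zeta(0)=\mu-1$ we find
\begin{equation}
\label{growth}
\re\zeta(\epsilon)=-\kappa+\tfrac12\epsilon mM^2+o(1).
\end{equation}
As $32\pi\kappa/27<5.3<K$, the root crosses the imaginary axis exactly once. It does so at a point $i\Omega$ with $\Omega\sim M$, and
\begin{equation}
\label{result}
\epsilon_c\sim\frac{2\kappa}{mM^2},\qquad
T=\frac{2\pi}{\epsilon_c\Omega}\sim\frac{\pi mM}{\kappa}.
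\end{equation}
Substituting (\ref{M}) gives (\ref{main}). We have now shown that the fixed point loses stability through the transversal crossing of one simple pair of eigenvalues, at the stated rate and period.

\subsection{Stability of the limit cycle}
\label{cycle}

We use Hopf's theorem in the following form \cite{Has81}. Suppose that a smooth family of ordinary differential equations has a fixed point at the origin. Suppose also that at $\epsilon_c$ all its eigenvalues have negative real part, except for a simple nonzero imaginary pair whose real part has positive derivative in $\epsilon$. Then there is a smooth family of periodic solutions, indexed by a small amplitude $\alpha>0$, which occur at $\epsilon=\epsilon_c+\epsilon_2\alpha^2+\OO(\alpha^3)$. As functions of phase they equal $\alpha$ times a nonzero periodic solution of the linearization, up to $\OO(\alpha^2)$, and their periods tend to its period. If $\epsilon_2>0$, they are orbitally asymptotically stable.

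The hypotheses were verified above, so it remains to show that $\epsilon_2>0$. We first hold $m$ fixed and let $\alpha\to0$. Write the periodic solution as $w=\sum_nw_ne^{in\epsilon yt}$, where $y\to\Omega$. We may choose the phase and amplitude so that $w_1=\alpha$, and the rest of the series is then $\OO(\alpha^2)$. By (\ref{zdelay}), the $n$th Fourier coefficient of $F(w)$ is $D(iny)w_n$, where
\begin{equation}
D(\zeta):=\frac{1+\zeta}{\hat g(\epsilon\zeta)}.
\end{equation}
Using (\ref{taylor}), the cases $n=-2$ and $n=1$ are
\begin{align}
[D(-2iy)-\mu]\,w_{-2}&=a\alpha^2+\OO(\alpha^3),\\
D(iy)-\mu&=b\alpha^2+2a\bar w_{-2}+\OO(\alpha^3).
\label{first}
\end{align}
Let $U:=D'(i\Omega)$ and $V:=D(2i\Omega)-\bar\mu$, both evaluated at $\epsilon_c$. Neither vanishes, because $i\Omega$ is a simple root of $D=\mu$ and is the only imaginary one. Since $\mu=D(\zeta(\epsilon))$, the left side of (\ref{first}) is $[U+o(1)][iy-\zeta(\epsilon)]$. Eliminating $w_{-2}$, we obtain
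\begin{equation}
\label{direction}
\re\zeta(\epsilon)=-\alpha^2\re\left[\frac bU+\frac{2|a|^2}{UV}\right]+o(\alpha^2).
\end{equation}
In view of (\ref{speed}), it suffices to show that $b\bar U$ and $UV$ have negative real parts when $m$ is large. The value of $a$ is not needed.

The coefficient of $z^2\bar z$ in the product in (\ref{F}) is half the sum of $\bar\xi_i\bar\xi_j\xi_l$ over distinct indices. Removing repeated indices from $\bar Z^2Z$, and using $\bar\xi^2=\xi$, gives
\begin{equation}
\label{b}
b=\tfrac12\EE_0\big[\beta\bar Z(|Z|^2-2m+2)-\beta Z^2\big].
\end{equation}
The last term contributes $\OO(m)$, and $\EE|G|^3=\frac32\EE|G|$, so the argument for (\ref{M}) yields $\im b\sim\frac12(\frac32-2)mM$. For the real part we return to (\ref{div}), whose right side is
\begin{equation*}
\begin{cases}
0, & m=3k+2,\\
-\delta\,(27rsp)^k, & m=3k+1,\\
-3\delta\,(27rsp)^{k-1}(rs+sp+pr), & m=3k.
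\end{cases}
\end{equation*}
Here $27rsp=1-3|z|^2+2\re z^3$ and $3(rs+sp+pr)=1-|z|^2$. On the left side, the coefficient of $|z|^2$ is $2\re b$. Altogether,
\begin{equation}
\re b=\tfrac12\delta m+o(m),\qquad \im b\sim-\tfrac14mM.
\end{equation}

Finally, put $\tau=\epsilon_cm/2$, so that $\tau M^2=\kappa+o(1)$ by (\ref{result}). For $\zeta=\OO(m^{1/2})$, equation (\ref{kernel}) gives $\hat g(\epsilon_c\zeta)=1-\tau\zeta+\OO(m^{-1})$ and $\epsilon_c\hat g'(\epsilon_c\zeta)=-\tau+\OO(m^{-3/2})$. Therefore
\begin{equation}
\begin{aligned}
D(\zeta)&=1+\zeta+\tau\zeta^2+\OO(m^{-1/2}),\\
D'(\zeta)&=1+2\tau\zeta+\OO(m^{-1}).
\end{aligned}
\end{equation}
Hence $U=1+2i\kappa/M+o(1/M)$, $\re V=-3\kappa+o(1)$ and $\im V\sim3M$, from which
\begin{align}
\re(b\bar U)&=\tfrac12(\delta-\kappa)m+o(m)\sim-\tfrac12m,\\
\re(UV)&=-9\kappa+o(1).
\end{align}
Both are negative for large $m$, and the theorem is proved. \hfill$\square$

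\subsection{Comparison with the original analysis}
\label{compare}

The characteristic equation solved in Ref.~\cite{Bur15} is, after division by $\lambda$, equation (\ref{char}) with
\begin{equation}
\mu=\frac{3i}{4}\sqrt{\frac{3m}{\pi}},\qquad \hat g(\lambda)=\frac{1-e^{-m\lambda}}{m\lambda}.
\end{equation}
This kernel also satisfies (\ref{kernel}), so Sec.~\ref{linear} applies with $\delta=0$ and proves the original formulae, those with $\kappa=1$, for that equation and every residue of $m$. The full equations differ because $\delta$, although negligible beside $M$, enters (\ref{growth}) in the combination $1+\delta$. For $m\equiv2,0,1 \pmod 3$, the limits of $\epsilon_cm^2$ are approximately $3.72$, $4.49$ and $5.26$, and those of $T/m^{3/2}$ are $2.30$, $1.91$ and $1.63$.

The dependence on the residue can be checked by hand, since by symmetry $\delta=\frac32(\frac m3-\EE_0[R\mid\beta=1])$. When $m=4$, the $27$ ordered samples to which rock is the best reply contain $28$ rocks in total, so $\delta=\frac49$. When $m=5$, the $81$ such samples contain $135$ rocks, so $\delta=0$. Both values agree with (\ref{delta}). The amplitude measurements of Ref.~\cite{Bur15} use $m=20$ and $m=80$, for which $\kappa=1$. The onset and period ($T\approx2347$) reported there for $m=100$ are also close to the $\kappa=1$ values, whereas (\ref{main}) suggests $T\approx1630$. We have not repeated that computation, and cannot account for the difference.

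It remains to consider agents who skip the update at a tie, which matters only when $3\mid m$. Let $J$ be the event of a tie. The counterpart of (\ref{zdelay}) is
\begin{equation}
\dot z=\epsilon\,[F_0(w)-q(w)z],
\end{equation}
where $F_0$ is (\ref{F}) with $\beta$ set to zero on $J$, and $q(w)=1-\PP_w(J)$. A tie requires a count equal to $m/3$, so $\PP_0(J)\to0$, and the mean of $\beta\bar Z$ over tied replies is purely imaginary. Passing from $F$ to $F_0$ therefore leaves $\delta$ unchanged. By (\ref{b}) and the Cauchy-Schwarz inequality, it alters $M$, $\re b$ and $\im b$ by $o(m^{1/2})$, $o(m)$ and $o(m^{3/2})$ respectively. Expanding the same product gives $q(w)=q_0+q_2|w|^2+\OO(|w|^3)$, with $q_0\to1$ and $q_2=-\EE_0[1_J(|Z|^2-m)]=o(m)$. Taking $q_0\epsilon$ as the update rate and $F_0/q_0$ as the response, we recover (\ref{zdelay}) to third order, apart from a term $-(q_2/q_0)|w|^2z$ which adds $o(m)$ to $b$ in (\ref{first}). These changes all lie within the errors allowed in Secs.~\ref{linear} and \ref{cycle}, so the theorem holds for this equation too.

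\section{Conclusion}

We have proved that, for long memory, the delay equations of the symmetric rock-scissors-paper game pass from a stable fixed point to a stable limit cycle at a critical value of $\epsilon m^2$, with a period of order $m^{3/2}$. Equation (\ref{growth}) displays the mechanism. Best replies rotate the population about the fixed point, the age of the sample converts part of this rotation into growth at rate $\frac12\epsilon mM^2$, and the growth competes with a damping $1+\delta$, both measured in units of $\epsilon$. The extra damping $\delta$ comes only from samples which are as evenly divided as possible, and this is why the threshold depends on $m$ modulo three however long the memory. Our proof is local to the bifurcation and relies on cyclic symmetry. It does not address large cycles, or the asymmetric games and mixed populations which were simulated in Ref.~\cite{Bur15}.

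\end{document}
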